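# A Sample-Path Proof of Stability for Scheduled Multi-access Communication with Random Coding and Joint Maximum Likelihood Decoding

Claude

*Autonomous unpublished manuscript*

*Abstract*— We give a short proof of the stability results of Sayee and Mukherji for scheduled, jointly decoded communication over a Gaussian multiaccess channel. As in their model, the received powers are fixed, at most $\mathsf K$ messages are sent together, and messages arrive in i.i.d. batches with finite second moments. We prove that (i) the arrival rate vector of a stable stationary policy satisfies their outer bound, (ii) every vector in the interior of that bound is stabilized by a state-independent policy, and (iii) as the message length grows and Gallager's parameter $\rho$ then tends to zero, the nat rate regions of fixed schedules, over all $\mathsf K$, fill out the interior of the capacity region. The earlier analysis used two Lyapunov functions on the system state and two drift theorems. We instead compare each queue, path by path, with a one-dimensional random walk.

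## I. INTRODUCTION

Telatar and Gallager [1] used a random coding bound to define the service requirement of a message in a multiaccess queue. Sayee and Mukherji added scheduling to this framework, first for independent decoding [2] and then for joint maximum-likelihood decoding [3]. In [3], positive recurrence and finiteness of the mean backlog are obtained from a weighted quadratic Lyapunov function and the $c$-regularity theorem of [4]. Transience is obtained from an exponential Lyapunov function and a criterion of [5]. The broadcast paper [6] and the thesis [7] follow the same method. ParandehGheibi, Médard, Ozdaglar and Eryilmaz [8] identify the stability and capacity regions under a different transmission rule, using a multi-slot quadratic drift theorem.

In this paper we reprove the results of [3], for the same policies and under the same moment assumptions. The main observation is that the schedules offered to a queue do not depend on the state. Arrivals minus offered service therefore form a random walk. Counting code words shows that the queue is at least this walk, and at most the reflected walk plus a constant. The residual transmission times, the partly filled code words and the coupling between sources all disappear into that constant. Transience then follows from the law of large numbers, and stability from a one-line second-moment estimate for the reflected walk. No drift of the system's Markov chain is computed and no drift theorem is used.

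The results are arranged as follows. Theorem 4.1 is the outer bound [3, Theorem 4.1]. Theorem 5.1 and Corollary 5.1 characterize stability for state-independent policies [3, Theorems 5.1 and 5.2, Corollary 5.1]. Theorem 6.1 is the capacity interpretation [3, Theorem 6.1]. Beyond elementary probability, we use only the strong law of large numbers and the basic limit theorem for countable Markov chains.

The individual tools are classical. The reflected walk, and the device of looking back to the start of a backlog, come from Lindley [9] and Loynes [10]. Finiteness of the mean of that walk is due to Kiefer and Wolfowitz [11], and we prove it by Kingman's argument [12]. The outer bound is a flow-balance argument of the kind used in [13]. Sections II and VI streamline ideas already in [3]. Our contribution is the reduction in Lemma 5.1, which lets these tools replace the drift analysis.

## II. THE INFORMATION THEORETIC MODEL

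There are $J$ sources. Source $j$ has an alphabet of $M_j\ge2$ messages and received power $P_j>0$, and the noise variance is $\sigma^2>0$. The letter $S$ always denotes a non-empty subset of $\{1,\dots,J\}$. For $0\le\rho\le1$ and $r\in\mathbb R_+^J$, put

$$C_\rho(S)=\ln\left(1+\frac{\sum_{j\in S}P_j}{(1+\rho)\sigma^2}\right),\qquad \|r\|_\rho=\max_S\frac{\sum_{j\in S}r_j}{C_\rho(S)}. \tag{1}$$

The quantity $\|r\|_\rho$ is continuous in $(r,\rho)$, positively homogeneous in $r$, and non-decreasing in each $r_j$. The capacity region and its interior are

$$\mathcal C=\{r\in\mathbb R^J_+:\|r\|_0\le1\},\qquad \mathcal C^o=\{r\in\mathbb R^J_+:\|r\|_0<1\}.$$

Interiors are taken relative to $\mathbb R_+^J$, so that zero rates are allowed. For interiors in $\mathbb R^J$, intersect the regions with $(0,\infty)^J$.

For an integer $\mathsf K\ge1$, the set of *schedules* is $\mathcal S_{\mathsf K}=\{s\in\mathbb Z_+^J:\sum_js_j\le\mathsf K\}$. Under schedule $s$, source $j$ encodes up to $s_j$ messages in one code word. Fix $0<\rho\le1$ and an error tolerance $0<p_e<1$. For $s\ne0$, the code word length $N(s)$ is the least positive integer $N$ such that

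$$\sum_S\exp\left(\rho\Big[\sum_{j\in S}s_j\ln M_j-NC_\rho(S)\Big]\right)\le p_e. \tag{2}$$

The left side is Gallager's random coding bound [14] on the joint decoding error probability. It enters our proofs only through this definition. The following estimate is a variant of [3, Lemma 2.2].

*Lemma 2.1:* Let $s\neq0$, $u=(s_j\ln M_j)_{j\le J}$ and $D_\rho=\ln(2^J/p_e)\big/\big(\rho\min_SC_\rho(S)\big)$. Then

$$\|u\|_\rho<N(s)\le\|u\|_\rho+D_\rho+1.$$

*Proof:* If $N\le\|u\|_\rho$, a set attaining the maximum in (1) contributes at least $1$ to (2). If $N\ge\|u\|_\rho+D_\rho$, every term of (2) is at most $2^{-J}p_e$. ∎

A maximizing set contains no $j$ with $s_j=0$. So nothing changes if sets containing such a $j$ are omitted from (2).

## III. QUEUEING-THEORETIC MODEL

Slots are numbered $n=1,2,\dots$, and time $n$ is the end of slot $n$. A *joint message* of schedule $s\ne0$ contains at most $s_j$ messages of each source $j$. It leaves the system after $N(s)$ slots of transmission, which need not be consecutive.

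In slot $n$ the receiver selects a schedule $Z_n\in\mathcal S_{\mathsf K}$, and at most one joint message, of that schedule, receives a slot of transmission. Nothing is sent if $Z_n=0$. After this, $A_j(n)$ messages arrive at source $j$. The batches are independent across sources and of the past. Each $A_j(n)$ is distributed as $A_j$, where $\mathbb EA_j^2<\infty$. Write $\mathbb EA=(\mathbb EA_1,\dots,\mathbb EA_J)$, and let $T_s(n)$ be the number of slots $k\le n$ with $Z_k=s$.

*Lemma 3.1:* Under any policy, at most $s_jT_s(n)/N(s)$ of the source-$j$ messages that arrive in slots $1,\dots,n$ leave by time $n$ in joint messages of schedule $s$.

*Proof:* Each joint message concerned carries at most $s_j$ of them and uses $N(s)$ of the $T_s(n)$ slots. ∎

Under a stationary policy, the system state $X_n$ is a Markov chain on a countable set. Let $|\alpha|$ be the number of messages in state $\alpha$. We call the chain *stable* if, from every initial state, it almost surely enters a positive recurrent communicating class, and $|\alpha|$ has finite mean under the stationary law of each such class. For an irreducible chain this is exactly the requirement in [3]. We phrase it this way because the assumptions on $A_j$ do not imply irreducibility.

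We use the following standard fact [15, Part I, §§6–7]. For any countable Markov chain and any states $\alpha,\beta$,

$$\pi_\alpha(\beta):=\lim_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb P_\alpha(X_k=\beta)=\sum_H\mathbb P_\alpha(X\text{ enters }H)\,\pi^H(\beta). \tag{3}$$

Here $H$ ranges over the positive recurrent communicating classes, if there are any, and $\pi^H$ is the stationary law on $H$.

## IV. AN OUTER BOUND TO THE STABILITY REGION

For a probability measure $p$ on $\mathcal S_{\mathsf K}$, define

$$\psi_j(p)=\sum_{s\ne0}\frac{p(s)s_j}{N(s)},\qquad \mathcal R_{out}=\bigcup_p\{r\in\mathbb R_+^J:r_j\le\psi_j(p)\text{ for all }j\}.$$

*Theorem 4.1:* Suppose that, under a stationary policy, the chain has a stationary law with a finite mean number of messages. Then $\mathbb EA\in\mathcal R_{out}$.

*Proof:* Start the chain in that law, and let $p$ be the common law of the $Z_n$. By Lemma 3.1,

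$$\sum_{k=1}^nA_j(k)\le|X_n|+\sum_{s\ne0}\frac{s_jT_s(n)}{N(s)}.$$

Taking expectations gives $\mathbb EA_j\le\mathbb E|X_0|/n+\psi_j(p)$. Let $n\to\infty$. ∎

## V. STABILITY OF STATE-INDEPENDENT SCHEDULING POLICIES

We first recall the policies $\Omega^{\mathsf K}$ of [3]. Such a policy is specified by a probability measure $p$ on $\mathcal S_{\mathsf K}$, with $\psi_j(p)>0$ for every source that has arrivals. A *message class* is a pair $(j,s)$ with $p(s)s_j>0$. Each arrival at source $j$ is independently assigned to class $(j,s)$ with probability

$$\mu_{js}=\frac{p(s)s_j}{N(s)\,\psi_j(p)}.$$

Let $A_{js}(n)$ be the number so assigned in slot $n$. A message is *fresh* until its transmission starts.

The schedules $Z_n$ are drawn i.i.d. from $p$, independently of the arrivals and their assignments. When $s\ne0$ is drawn, the unfinished joint message of schedule $s$ is continued, if there is one. Otherwise a new one is started in that slot. It takes from each class $(j,s)$ as many fresh messages as possible, up to $s_j$. If there is nothing to continue or start, the slot is idle.

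The state records, for each message class, the numbers of messages that are fresh and in transmission. It also records, for each schedule $s$, the remaining transmission time $t_s\in\{0,\dots,N(s)-1\}$. In particular, every set $\{\alpha:|\alpha|\le\ell\}$ is finite.

Fix a message class $(j,s)$, and let $Q_n$ be the number of its messages present at time $n$. Define

$$\xi_k=A_{js}(k)-\frac{s_j}{N(s)}\mathbf 1\{Z_k=s\},\qquad W_n=\max_{0\le m\le n}(\xi_{m+1}+\dots+\xi_n),$$

where an empty sum is zero. The $\xi_k$ are i.i.d. with finite second moment, and

$$\mathbb E\xi_1=\mathbb EA_{js}-\frac{p(s)s_j}{N(s)}=\mu_{js}\big(\mathbb EA_j-\psi_j(p)\big). \tag{4}$$

*Lemma 5.1:* From every initial state, on every sample path, and for every $n\ge1$,

$$\xi_1+\dots+\xi_n\ \le\ Q_n\ \le\ Q_0+2s_j+W_n.$$

*Proof:* The lower bound is Lemma 3.1.

For the upper bound, write $N=N(s)$. Let $F_k$ be the number of fresh messages of the class just before the arrivals of slot $k$. Let $m$ be the last slot in $\{1,\dots,n\}$ with $F_m\le Q_0$. It exists because $F_1\le Q_0$.

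In each of the slots $m+1,\dots,n$, a fresh message of the class is left waiting. Hence no draw of $s$ in these slots is idle, and every joint message of schedule $s$ started in them takes exactly $s_j$ messages of the class. Since $t_s\le N-1$, any $N$ successive draws of $s$ in these slots include a start.

Let $L$ be the number of draws of $s$ in slots $m,\dots,n$. At least $L-1$ of them come after slot $m$, so they include at least $\lfloor(L-1)/N\rfloor\ge L/N-1$ starts. Counting the fresh messages at time $n$, and adding at most $s_j$ for those in transmission, gives

$$Q_n\le F_m+\sum_{k=m}^nA_{js}(k)-s_j\Big(\frac LN-1\Big)+s_j\le Q_0+2s_j+\sum_{k=m}^n\xi_k.$$

The last sum is at most $W_n$. ∎

*Lemma 5.2 (after Kingman [12]):* If $\mathbb E\xi_1=-\delta<0$, then $\mathbb EW_n\le\mathbb E\xi_1^2/(2\delta)$ for every $n$.

*Proof:* The variable $W_n$ is square integrable, since $0\le W_n\le\sum_{k\le n}|\xi_k|$. Dropping the term $m=0$ from the maximum defining $W_{n+1}$ leaves a variable distributed as $W_n$, so $\mathbb EW_n^2\le\mathbb EW_{n+1}^2$. Also $W_{n+1}=\max(W_n+\xi_{n+1},0)$, with $\xi_{n+1}$ independent of $W_n$. Therefore

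$$\mathbb EW_n^2\le\mathbb E(W_n+\xi_{n+1})^2=\mathbb EW_n^2-2\delta\,\mathbb EW_n+\mathbb E\xi_1^2.$$

Cancel $\mathbb EW_n^2$. ∎

*Theorem 5.1:* Under the state-independent policy $p$, the chain is

(a) stable if $\mathbb EA_j<\psi_j(p)$ for every $j$;

(b) transient if $\mathbb EA_{js}>p(s)s_j/N(s)$ for some message class $(j,s)$.

*Proof:* (a) By (4), every message class has $\mathbb E\xi_1<0$. Summing the bounds of Lemmas 5.1 and 5.2 over the finitely many message classes gives a constant $B<\infty$ such that

$$\mathbb E_\alpha|X_n|\le|\alpha|+B\quad\text{for all }\alpha\text{ and }n.$$

By Markov's inequality, $\pi_\alpha$ gives mass at least $1-(|\alpha|+B)/\ell$ to the finite set $\{\beta:|\beta|\le\ell\}$. Letting $\ell\to\infty$ shows that $\pi_\alpha$ has total mass one. By (3), the chain almost surely enters a positive recurrent class. For any such class $H$, take $\alpha\in H$. Then $\pi^H=\pi_\alpha$, and Fatou's lemma gives $\sum_\beta|\beta|\,\pi^H(\beta)\le|\alpha|+B$.

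(b) The given message class has $\mathbb E\xi_1>0$. By Lemma 5.1 and the strong law of large numbers, $Q_n\to\infty$ almost surely from every initial state. So every state is transient. ∎

Now define

$$\mathcal R(\Omega^{\mathsf K})=\bigcup_p\{r\in\mathbb R_+^J:r_j<\psi_j(p)\text{ for all }j\}.$$

*Corollary 5.1:* We have $\mathcal R(\Omega^{\mathsf K})=\mathcal R_{out}^o$, and every $\mathbb EA$ in this set is stabilized by a state-independent policy. The set contains $\mathbb EA$ whenever some stationary policy is stable and idles with positive stationary probability.

*Proof:* The set $\mathcal R(\Omega^{\mathsf K})$ is open in $\mathbb R_+^J$ and lies in $\mathcal R_{out}$. Conversely, if $r\in\mathcal R_{out}^o$, then $r+(\epsilon,\dots,\epsilon)\in\mathcal R_{out}$ for some $\epsilon>0$, so $r\in\mathcal R(\Omega^{\mathsf K})$. Stability follows from Theorem 5.1(a).

For the last assertion, record each idle slot as $Z_n=0$. The proof of Theorem 4.1 gives a measure $p$ with $p(0)>0$ and $\mathbb EA_j\le\psi_j(p)$ for all $j$. Sharing the mass $p(0)$ equally among the $J$ one-message schedules makes all these inequalities strict. ∎

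The idling hypothesis is also made in the corresponding proof in [3].

*Remark:* In Theorem 5.1(a) the stationary law is unique. This point is not treated in [3] and is not used elsewhere here. It suffices to show that any two states lead to a common state. If $\mathbb P(A_j=0)>0$ for every $j$, the empty state serves.

In general, let each source produce its least possible batch $a_j$ in every slot. Call $j$ *tied* to $s$ if $(j,s)$ is its only message class; in that case $a_jN(s)<s_j$. Call $s$ *fed* if a source with $a_j>0$ is tied to it. After the first slot, each draw of a fed $s$ lowers $t_s$ by one modulo $N(s)$. So from each of the two states we can reach, in one or more slots, a state with $t_s=0$ for all fed $s$.

Then give both copies the same draws and assignments. Draw each non-zero $s$ in the support of $p$ in turn for a long run, during which only sources tied to $s$ assign messages to it. If $s$ is not fed, its classes empty in both copies. If $s$ is fed, the copies start joint messages in the same slots, and eventually each start takes all the fresh messages assigned to $s$. In either case the state components belonging to $s$ come to agree, and they agree thereafter.

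## VI. INFORMATION-THEORETIC CAPACITY INTERPRETATION

Consider the policy that always draws one schedule $s\ne0$, with the sources that have $s_j=0$ silent. Apply Theorem 5.1 to the remaining sources. The system is stable when their nat arrival rates $r_j=\mathbb EA_j\ln M_j$ satisfy

$$r_j<\frac{s_j\ln M_j}{N(s)}. \tag{5}$$

Following [3], take $M_j=M$ for all $j$ and define

$$\overline R_j(s)=\lim_{\rho\to0}\lim_{M\to\infty}\frac{s_j\ln M}{N(s)}.$$

Let $\overline{\mathcal R}(s)$ be the box of vectors $r\in\mathbb R_+^J$ with $r_j<\overline R_j(s)$ when $s_j>0$, and $r_j=0$ otherwise. Each vector in this box satisfies (5) once $\rho$ is chosen small enough and then $M$ large enough.

*Theorem 6.1 (Capacity Interpretation):* For $s\ne0$ the limits above exist, and $\overline R(s)=s/\|s\|_0$. Moreover,

$$\bigcup_{\mathsf K\ge1}\ \bigcup_{s\in\mathcal S_{\mathsf K}\setminus\{0\}}\overline{\mathcal R}(s)=\mathcal C^o.$$

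*Proof:* In Lemma 2.1 we have $u=s\ln M$, and $D_\rho$ does not depend on $M$. Hence $N(s)/\ln M\to\|s\|_\rho$ as $M\to\infty$. Letting $\rho\to0$ gives $\overline R(s)=s/\|s\|_0$.

If $r\in\overline{\mathcal R}(s)$, then $r\le\theta s/\|s\|_0$ coordinatewise for some $\theta\in(0,1)$. Thus $\|r\|_0\le\theta<1$.

Conversely, let $\|r\|_0<1$. By continuity there is a rational vector $q$ with $\|q\|_0<1$ and $q_j>r_j$ for all $j$. Let $s$ be a positive multiple of $q$ with integer coordinates, and let $\mathsf K=\sum_js_j$. Then $\overline R_j(s)=q_j/\|q\|_0>r_j$ for all $j$, so $r\in\overline{\mathcal R}(s)$. ∎
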